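# The communication cost of natural gradient directions with Kronecker-product Fisher matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized natural gradient methods save communication by averaging the Kronecker factors of the local Fisher matrices. An average of Kronecker products is generally not a Kronecker product, so this does not give the natural gradient direction. We ask how much communication the true direction costs when the local matrices have factors of orders $d\le n$ and spectra in $[1,\kappa]$. The product of the averaged factors can have condition number of order $\kappa^{3/2}$ relative to the global Fisher matrix. We show that $\widetilde\Theta(n^2\kappa/K^2)$ bits are necessary and sufficient for relative condition number $O(K)$, provided that $K\lesssim\sqrt\kappa$ and $d\ge\kappa/K^2$. On networks of logarithmic diameter, this yields the direction in $\widetilde O(\kappa^{1/5})$ rounds, compared with $\widetilde O(\kappa^{1/2})$ for accelerated gradient methods. No similarity between the agents is assumed. A lower bound for arbitrary randomized protocols shows that the exponent $1/5$ is optimal on star networks.

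## 1 Introduction

We consider the subproblem solved in one iteration of a decentralized Riemannian natural gradient method,

$$
\eta^\star:=\operatorname*{argmin}_{\eta\in\mathcal T}\ \tfrac12\eta^\top F\eta-g^\top\eta,\qquad F:=\frac1N\sum_{i=1}^N A_i\otimes B_i. \tag{1}
$$

Here $\mathcal T\subseteq\mathbb R^{nd}$ is the tangent space at the current point, $g\in\mathcal T$ is the Riemannian gradient, and $F$ represents the Riemannian Fisher information matrix (RFIM). The positive definite factors $A_i\in\mathbb R^{d\times d}$ and $B_i\in\mathbb R^{n\times n}$ are known only to agent $i$.

The matrix $F$ has $n^2d^2$ entries, which is too many to transmit. The DRNGD method of Hu et al. (2023) therefore tracks $\bar A:=\frac1N\sum_iA_i$ and $\bar B:=\frac1N\sum_iB_i$, and uses $\bar A\otimes\bar B$ in place of $F$. Even when every local Fisher matrix is exactly a Kronecker product, this discards the pairing between $A_i$ and $B_i$. We study how much is lost, and how many messages of the same size are needed to recover it.

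### 1.1 Literature review

Kronecker-factored Fisher matrices and factored damping were developed by Martens and Grosse (2015) and extended to manifolds by Hu et al. (2022). Sums of Kronecker products are usually approximated in the Frobenius norm (Van Loan and Pitsianis, 1993; Voet, 2023). The closest result on averaging is that of Porrello et al. (2026), who bound the Frobenius error of merged factors by the product of their standard deviations. Li (2026) studies when a given matrix has a good preconditioner consisting of one Kronecker product. These works do not determine how spectral accuracy trades against communication. Spectral sparsification (Batson et al., 2012) represents $F$ up to a constant factor by $O(nd(n+d))$ numbers, which is about $\min\{n,d\}$ pairs of factors.

Accelerated distributed methods solve (1) with $\widetilde O(\sqrt\kappa)$ gradient exchanges. For general quadratics this is optimal among methods built from gradients and local solves (Arjevani and Shamir, 2015; Scaman et al., 2017). Faster rates are known when the local Hessians are similar (Shamir et al., 2014; Zhang and Xiao, 2015). Ghadiri et al. (2024) study the bit complexity of unstructured least squares.

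Our algorithm uses leverage scores (Spielman and Srivastava, 2011) and a decreasing sequence of ridge parameters (Kapralov et al., 2014). It also uses a shared sampling threshold, as in inner-product sketching (Daliri et al., 2024). Our round lower bound is a continuous form of pointer chasing (Nisan and Wigderson, 1993), encoded in a linear system with a clock as in Harrow et al. (2009). Its disclosure procedure is modeled on density restoration (Göös et al., 2017; Mao et al., 2024). Related lower bounds concern matrix chains on a line network (Langberg et al., 2020) and matrix-vector queries to a Haar matrix (Dereziński et al., 2026).

### 1.2 Our contributions

- **The loss from averaging.** In the worst case $\bar A\otimes\bar B$ has relative condition number $\Theta(\kappa^{3/2})$, which is worse than no preconditioning. Its square root always achieves $\sqrt\kappa$. No single Kronecker product improves this guarantee by more than a factor of two (Proposition 1).

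- **The cost of communicating the RFIM.** Sampling the two factors of each agent with a common threshold gives relative condition number $O(K)$ from $\widetilde O((n^2+d^2)\kappa/K^2)$ bits (Theorem 1). For $\kappa/K^2\le d\le n$, no encoding is shorter by more than logarithmic factors (Theorem 3).

- **The cost of the direction.** Problem (1) can be solved in $\widetilde O(\Delta+\Delta^{4/5}\kappa^{1/5})$ rounds on any network of diameter $\Delta$ (Theorem 2). Every protocol needs $\widetilde\Omega(\kappa^{1/5})$ rounds on a star, and $\widetilde\Omega(\kappa^{1/6})$ rounds on a shallow tree of bounded degree (Theorem 4). If the product is damped instead of its factors, the optimal exponent on stars becomes $1/3$ (Proposition 2).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $|x|_M:=(x^\top Mx)^{1/2}$. Matrices in $\mathbb R^{n\times d}$ are identified with their column-wise vectorizations. For $M,P\succ0$, $\operatorname{cond}(M,P)$ is the ratio of the extreme eigenvalues of $P^{-1}M$. Entropy, mutual information and relative entropy are denoted by $\mathrm H$, $\mathrm I$ and $\mathrm D$, in nats. The letters $c,C$ denote positive absolute constants. A tilde hides powers of $L:=\log(Nnd\kappa/\varepsilon)$, where $\varepsilon$ is the target accuracy.

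## 2 Preliminaries

### 2.1 Local Fisher matrices

Put $a_i:=\|A_i\|_2$ and $b_i:=\|B_i\|_2$.

**Assumption 1.** For a known $\kappa\ge2$ and all $i$, we have $A_i\succeq I$, $B_i\succeq I$ and $a_ib_i\le\kappa$.

Every positive definite Kronecker product with spectrum in $[1,\kappa]$ can be written in this form. In Hu et al. (2023), the safeguarded factors are at least $\sqrt\lambda I$ and their product is at most $\kappa_FI$. Dividing each factor by $\sqrt\lambda$ gives Assumption 1 with $\kappa=\kappa_F/\lambda$. The assumption implies

$$
F\succeq\bar A\otimes I,\qquad F\succeq I\otimes\bar B. \tag{2}
$$

### 2.2 Communication model

The agents are the vertices of a known connected graph of diameter $\Delta\ge1$. In each synchronous round they send bit strings to their neighbors. Agent $i$ may receive at most

$$
\omega\,\big(\deg(i)\,nd+n^2+d^2\big) \tag{3}
$$

bits per round, where the integer $\omega$ is the word length. This allows one gradient from each neighbor and one pair of factors in total. It is no more than a DRNGD consensus step on both factors uses.

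Messages may be arbitrary functions of local data, earlier messages and shared randomness. Local computation is not counted. Agent 1 knows $\mathcal T$ and $g$ and produces the output. Collecting $g$ and distributing the output would take $O(\Delta)$ further rounds.

### 2.3 Accuracy measure

**Definition 1.** For $0<\varepsilon\le1/2$, a vector $\eta\in\mathcal T$ is an *$\varepsilon$-accurate direction* if $|\eta-\eta^\star|_F\le\varepsilon|\eta^\star|_F$.

Such a vector satisfies $g^\top\eta\ge(1-\varepsilon)g^\top\eta^\star$. It therefore retains the first-order decrease of the natural gradient step.

## 3 Decentralized computation of the natural gradient direction

The proofs for this section are in Appendix A.

### 3.1 Approximation by one Kronecker product

**Proposition 1.** *Let Assumption 1 hold.*

*(a) We have $\bar A^{1/2}\otimes\bar B^{1/2}\preceq F\preceq\sqrt\kappa\,\bar A^{1/2}\otimes\bar B^{1/2}$.*

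*(b) There is an instance with $\operatorname{cond}(F,A\otimes B)\ge(\kappa+1)/(2\sqrt\kappa)$ for all $A,B\succ0$.*

*(c) We have $\operatorname{cond}(F,\bar A\otimes\bar B)\le\kappa^{3/2}$. If $\sqrt\kappa\ge3$ is an odd integer, there is an instance with $\operatorname{cond}(F,\bar A\otimes\bar B)\ge\kappa^{3/2}/36$.*

Part (a) is close in spirit to the geometric-mean bound behind Shampoo (Gupta et al., 2018). Used as a preconditioner, it leads to $\widetilde O(\kappa^{1/4})$ iterations. By part (b), a better condition number requires a different representation of $F$.

### 3.2 Communications of the RFIM based on coordinated sampling

Suppose that all agents know matrices $S_A$ and $S_B$ with

$$
\bar A\preceq S_A\preceq8\bar A,\qquad \bar B\preceq S_B\preceq8\bar B. \tag{4}
$$

By diagonalizing $S_A^{-1/2}A_iS_A^{-1/2}$, agent $i$ obtains its eigenvalues $\alpha_{is}>0$ and vectors $u_{is}$, $1\le s\le d$, such that

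$$
A_i=\sum_su_{is}u_{is}^\top,\qquad S_A=\sum_s\frac{u_{is}u_{is}^\top}{\alpha_{is}},\qquad \sum_s\alpha_{is}=\operatorname{tr}(S_A^{-1}A_i). \tag{5}
$$

Define $\beta_{it}$ and $v_{it}$, $1\le t\le n$, in the same way from $B_i$ and $S_B$.

Fix $1\le K\le\sqrt\kappa$ and put $\gamma:=35\log(200nd\kappa)$. Call agent $i$ *active* if $\min\{a_i,b_i\}>K$. Inactive agents send nothing. An active agent sets

$$
p_{is}:=\min\Big\{1,\frac{\gamma b_i\alpha_{is}}{KN}\Big\},\qquad q_{it}:=\min\Big\{1,\frac{\gamma a_i\beta_{it}}{KN}\Big\}.
$$

It then draws a single uniform $\xi_i\in[0,1]$, independently of the other agents. It sends $(i,u_{is},1/p_{is})$ whenever $\xi_i\le p_{is}$, and $(i,v_{it},1/q_{it})$ whenever $\xi_i\le q_{it}$. Agent 1 forms

$$
Z_i:=\frac1N\sum_{s,t}\frac{\mathbf 1\{\xi_i\le\min(p_{is},q_{it})\}}{\min(p_{is},q_{it})}\;u_{is}u_{is}^\top\otimes v_{it}v_{it}^\top,
$$

$$
P:=2\sum_{i\text{ active}}Z_i+2K\,(S_A\otimes I+I\otimes S_B). \tag{6}
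$$

Because the threshold is shared, a pair $(s,t)$ is retained with probability $\min(p_{is},q_{it})$ rather than $p_{is}q_{it}$. The retained pairs form a rectangle, and only its two sides have to be transmitted.

### 3.3 The algorithm

Algorithm 1 first constructs $S_A$ and $S_B$, then constructs $P$, and finally runs a preconditioned heavy-ball iteration. We write $F_{\mathcal T}$ and $P_{\mathcal T}$ for the compressions of $F$ and $P$ to $\mathcal T$.

**Algorithm 1** (input: $K$, $\varepsilon$).

1. Set $S_A=2\kappa I$. For $j=1,\dots,\lceil\log_2\kappa\rceil$:
   - Every agent computes (5), sets $p'_{is}=\min\{1,8\gamma\alpha_{is}/N\}$ and draws a fresh uniform $\xi_i$. It sends $(u_{is},1/p'_{is})$ whenever $\xi_i\le p'_{is}$.
   - Agent 1 forms $\hat A=\frac1N\sum_{\text{received}}u_{is}u_{is}^\top/p'_{is}$ and broadcasts $S_A\leftarrow\frac52(\hat A+2^{-j}\kappa I)$.
2. Compute $S_B$ in the same way.
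3. Sample as in Subsection 3.2 and form $P$ at agent 1.
4. Set $\vartheta=\frac{\sqrt{43K}-1}{\sqrt{43K}+1}$ and $\eta_{-1}=\eta_0=0$. Run $\lceil C\sqrt KL\rceil$ steps of
$$
\eta_{k+1}=\eta_k-(1+\vartheta)^2P_{\mathcal T}^{-1}(F_{\mathcal T}\eta_k-g)+\vartheta^2(\eta_k-\eta_{k-1}),
$$
obtaining $F\eta_k$ by summation over a spanning tree. Output the last iterate.

### 3.4 Application to matrix completion and subspace learning

In these two problems, fix the coefficient vector $c_j\in\mathbb R^d$ of sample $j$. Its Gauss–Newton matrix is then $c_jc_j^\top\otimes C_j$, compressed to $\mathcal T$. For matrix completion, $C_j$ is the diagonal indicator of the observed rows. For subspace learning, $C_j=X_j^\top X_j$, where $X_j$ is the design matrix of the task (Hu et al., 2022, Section 4.2.2).

Add $\sqrt\lambda I$ to both factors of each sample and rescale. Assumption 1 then holds with

$$
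\kappa=\max_j\big(1+\|c_j\|^2/\sqrt\lambda\big)\big(1+\|C_j\|_2/\sqrt\lambda\big).
$$

Our upper bounds are unchanged when $N$ counts samples and each agent holds several of them. The factors therefore need not be averaged even within an agent.

### 3.5 Complexity analysis

**Theorem 1.** *Let Assumption 1 and (4) hold, and let $1\le K\le\sqrt\kappa$. The scheme of Subsection 3.2 transmits in expectation at most $\gamma\kappa d/K^2$ vectors in $\mathbb R^d$ and $\gamma\kappa n/K^2$ vectors in $\mathbb R^n$. With probability at least $1-1/(100\kappa)$,*

$$
F\preceq P\preceq43K\,F.
$$

*This remains true when each transmitted number is rounded to $O(\log(Nnd\kappa))$ bits.*

Collecting the samples takes about $\kappa/K^2$ rounds, and the iteration takes about $\Delta\sqrt K$. Balancing the two gives the following result.

**Theorem 2.** *Let Assumption 1 hold, let $\omega\ge CL$, and take $K=\max\{1,(\kappa/\Delta)^{2/5}\}$. With probability at least $0.9$, Algorithm 1 returns an $\varepsilon$-accurate direction within*

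$$
O\big(L^2+(\Delta+\Delta^{4/5}\kappa^{1/5})L\big)
$$

*rounds.*

**Remark 1.** The subspace $\mathcal T$ is arbitrary, so the theorem covers both the Stiefel and the Grassmann manifold. When $n$ and $d$ are comparable, each message has the size of a constant number of gradients.

## 4 Lower bounds

The proofs for this section are in Appendix B. We first show that the tradeoff in Theorem 1 is optimal.

**Theorem 3.** *Let $K\ge1$ and $n=2m$, and suppose that $r:=\min\{d,\lfloor2^{-14}\kappa/K^2\rfloor\}\ge1$. There are $2^{rm^2}$ instances with $N=2r$ satisfying Assumption 1 such that no $P\succ0$ has $\operatorname{cond}(F,P)\le K$ for two of them. Hence any encoding of $F$ from which such a $P$ can be recovered needs $\Omega(n^2\min\{d,\kappa/K^2\})$ bits.*

An interactive protocol need not approximate $F$ at all, so a bound on rounds requires another argument. The next lemma shows that applying a chain of random rotations to a vector requires either many rounds or information comparable to the size of the whole chain.

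**Lemma 1.** *Let $m\ge40$. Players $t=1,\dots,\ell$ hold independent inputs $Y_t$, and $U_t=U_t(Y_t)$ is Haar distributed on $O(m)$. Fix a unit vector $x_0$ and put $x_t=U_tx_{t-1}$. In each of $R$ rounds, the players simultaneously publish messages from a finite set. Each message is a function of the sender's input and of all messages from earlier rounds. Then the transcript $\mathsf M$ satisfies, for every $\tau\le\ell$,*

$$
\tau\,\mathbb E\big\|\mathbb E[x_\tau\mid\mathsf M]\big\|^2\le2R+2+\frac{12800}{m^2}\sum_{t=1}^\ell\mathrm I(U_t;\mathsf M).
$$

**Theorem 4.** *Let $\kappa\ge C\omega$. In each case below there are $N,n,d\le3\kappa^2$ and a network of the stated type with the following property. Every $R$-round randomized protocol that returns a $0.1$-accurate direction with probability at least $0.9$, on every instance satisfying Assumption 1, obeys the stated bound.*

*(a) On a star, $R\ge c(\kappa/\omega)^{1/5}$.*

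*(b) On a tree of degree at most five and diameter $O(\log\kappa)$, $R\ge c(\kappa/\omega)^{1/6}$.*

Take $\varepsilon=0.1$ and let $\omega$ be a sufficiently large multiple of $\log\kappa$. Theorems 2 and 4 then place the worst-case complexity on stars with $N,n,d\le3\kappa^2$ between $c(\kappa/\log\kappa)^{1/5}$ and $C\kappa^{1/5}\log\kappa$.

**Remark 2.** In the hard instances, $\bar A$ and $\bar B$ are known multiples of the identity. Free and exact tracking of the factors would therefore not help. Part (a) uses $d\ll n$ and the limit (3) on what the center receives. Part (b) holds even if every edge carries a pair of factors in every round.

The instances have $\mathcal T=\mathbb R^{nd}$. Padding each $B_i$ with an identity block transfers them to the Grassmann manifold $\mathrm{Gr}(n+d,d)$, whose horizontal space is $\mathbb R^{n\times d}$.

Finally, the exponent depends on how the damping is applied.

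**Proposition 2.** *Suppose instead that $F=I+\frac1N\sum_iA_i\otimes B_i$, with $A_i,B_i\succeq0$ and $a_ib_i\le\kappa$. If $\omega\ge CL$, then $O(\Delta\kappa^{1/3}L)$ rounds suffice to find an $\varepsilon$-accurate direction with probability $0.9$. If $\kappa\ge C\omega$, then $c(\kappa/\omega)^{1/3}$ rounds are necessary on a star, in the sense of Theorem 4.*

## 5 Concluding remarks

We have determined, up to logarithms, how many bits are needed to describe an average of Kronecker-product Fisher matrices to a given condition number. We have also found the exponent of $\kappa$ in the worst-case number of rounds needed for the natural gradient direction.

On networks of bounded degree, a gap remains between the exponents $1/6$ and $1/5$. We do not claim optimality in $\Delta$ or $\varepsilon$. The results concern the communication in one natural gradient step. Algorithm 1 also requires linear solves with $P_{\mathcal T}$ at one agent and discloses parts of the local factors, and its practical performance remains to be tested.

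# Appendix

## A Proofs in Section 3

### A.1 Proof of Proposition 1

(a) Put $S=\bar A^{1/2}\otimes\bar B^{1/2}$. The two lower bounds in (2) commute, so

$$
F\succeq\tfrac12(\bar A\otimes I+I\otimes\bar B)\succeq S.
$$

Since $A_i\otimes B_i\preceq\kappa I$, we have $A_i\otimes B_i\preceq\sqrt\kappa\,A_i^{1/2}\otimes B_i^{1/2}$. The map $(A,B)\mapsto A^{1/2}\otimes B^{1/2}$ is jointly concave in the semidefinite order (Ando, 1979). Averaging gives $F\preceq\sqrt\kappa S$.

(b) Take $N=2$, $A_1=B_1=\operatorname{diag}(\sqrt\kappa,1)$ and $A_2=B_2=\operatorname{diag}(1,\sqrt\kappa)$. Let $f_{st}$ be the diagonal entry of $F$ at $e_s\otimes e_t$. Then $f_{11}=f_{22}=(\kappa+1)/2$ and $f_{12}=f_{21}=\sqrt\kappa$. If, after scaling, $A\otimes B\preceq F\preceq KA\otimes B$, then

$$
f_{11}f_{22}\le K^2A_{11}B_{11}A_{22}B_{22}\le K^2f_{12}f_{21}.
$$

(c) Since $I\preceq S\preceq\kappa I$, part (a) gives $\operatorname{cond}(F,S^2)\le\operatorname{cond}(F,S)\operatorname{cond}(S,S^2)\le\kappa^{3/2}$.

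For the example, let $N=\sqrt\kappa$ and $A_1=B_1=\operatorname{diag}(N,1)$. Half of the other agents hold $(\operatorname{diag}(1,\kappa),I)$, and the rest hold $(I,\operatorname{diag}(1,\kappa))$. At $e_1\otimes e_1$, the entry of $F$ is at least $N$ and that of $\bar A\otimes\bar B$ is at most $4$. At $e_2\otimes e_2$, they are at most $\kappa$ and at least $\kappa^2/9$, respectively. The condition number is therefore at least $N\kappa/36$. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *Let $E\succ0$, and let $Z_i=C_i+Z_i'$ be independent random matrices of order at most $nd$. Suppose that $C_i\succeq0$ is deterministic and $0\preceq Z_i'\preceq E/\gamma$. Put $M=\sum_i\mathbb EZ_i$. With probability at least $1-1/(100\kappa)$,*

$$
-\tfrac14(M+E)\preceq\sum_iZ_i-M\preceq\tfrac14(M+E).
$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric matrices $X_i$ of order $D$ with $\|X_i\|_2\le b$ and $\|\sum_i\mathbb EX_i^2\|_2\le v$, it gives

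$$
\Pr\Big(\Big\|\sum_iX_i\Big\|_2\ge s\Big)\le2D\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).
$$

Put $W_i=(M+E)^{-1/2}Z_i'(M+E)^{-1/2}$. Then $0\preceq W_i\preceq I/\gamma$ and $\sum_i\mathbb EW_i\preceq I$. We may therefore take $X_i=W_i-\mathbb EW_i$, $b=v=1/\gamma$ and $s=1/4$. The failure probability is at most $2nd\,e^{-\gamma/35}=1/(100\kappa)$. ∎

Put $E_0=S_A\otimes I+I\otimes S_B$ and $F_{\rm act}=\frac1N\sum_{i\text{ active}}A_i\otimes B_i$. By (2) and (4), $E_0\preceq16F$. An inactive agent satisfies $A_i\otimes B_i\preceq K(A_i\otimes I+I\otimes B_i)$. Therefore

$$
F\preceq F_{\rm act}+KE_0\preceq17KF. \tag{7}
$$

For an active agent, $\mathbb EZ_i=\frac1NA_i\otimes B_i$. The terms of $Z_i$ with $p_{is}=q_{it}=1$ are deterministic. For every other term,

$$
\frac1{N\min(p_{is},q_{it})}\le\frac K\gamma\Big(\frac1{b_i\alpha_{is}}+\frac1{a_i\beta_{it}}\Big).
$$

By (5), the sum $Z_i'$ of these other terms satisfies

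$$
0\preceq Z_i'\preceq\frac K\gamma\Big(S_A\otimes\frac{B_i}{b_i}+\frac{A_i}{a_i}\otimes S_B\Big)\preceq\frac K\gamma E_0.
$$

Lemma 2 with $E=KE_0$ places $P$ between $\frac32$ and $\frac52$ times $F_{\rm act}+KE_0$. By (7),

$$
\tfrac32F\preceq P\preceq\tfrac{85}2KF. \tag{8}
$$

An active agent has $a_i,b_i\le\kappa/K$. Hence

$$
\sum_{i\text{ active}}\sum_sp_{is}\le\frac{\gamma\kappa}{K^2}\operatorname{tr}(S_A^{-1}\bar A)\le\frac{\gamma\kappa d}{K^2}.
$$

The same argument bounds the sum of the $q_{it}$ by $\gamma\kappa n/K^2$.

It remains to treat rounding. We have $\|u_{is}\|^2,\|v_{it}\|^2\le\kappa$ and $\alpha_{is},\beta_{it}\ge1/(8\kappa)$, so $1/p_{is},1/q_{it}\le8\kappa KN$. The sum in (6) has at most $Nnd$ terms. Each is Lipschitz in the transmitted numbers, with a constant polynomial in $Nnd\kappa$. Rounding to $O(\log(Nnd\kappa))$ bits thus changes $P$ by at most $1/2$ in spectral norm. Since $F\succeq I$, (8) gives the claim. ∎

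### A.3 Proof of Theorem 2

*Reference factors.* Put $M_j=\bar A+2^{-j}\kappa I$. We claim that $M_j\preceq S_A\preceq4M_j$ after stage $j$. This holds for $j=0$.

Suppose that it holds after stage $j-1$, so that $S_A\preceq8M_j$. By (5), the random part of each agent's contribution to $\hat A$ is at most $S_A/(8\gamma)$. Lemma 2 with $E=S_A/8$ gives $-\frac12M_j\preceq\hat A-\bar A\preceq\frac12M_j$. The new $S_A$ therefore lies between $\frac54M_j$ and $\frac{15}4M_j$. As in A.2, rounding the samples and the broadcast matrix to $O(L)$ bits changes it by at most $1/4$ in spectral norm. Since $M_j\succeq I$, the claim follows.

At the last stage $M_j\preceq2\bar A$, which gives (4). Each stage sends at most $8\gamma\operatorname{tr}(S_A^{-1}\bar A)\le8\gamma d$ vectors in expectation. The argument for $S_B$ is the same.

There are at most $3\kappa$ sampling stages, including Step 3, so all succeed with probability at least $0.97$. Apply Markov's inequality to the total size of the stages up to the first failure. With probability at least $0.92$, all stages succeed and the samples contain

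$$
O\big((n^2+d^2)(L^2+L\kappa/K^2)\big)
$$

numbers in total.

*Routing.* Use a breadth-first spanning tree rooted at agent 1. Broadcasting a factor or summing vectors in $\mathbb R^{nd}$ takes $O(\Delta)$ rounds under (3).

To collect the samples of a stage, first sum their lengths up the tree and send prefix sums down. This orders all the numbers in one stream. Cut the stream into batches of $n^2+d^2$ numbers. Schedule the numbers in batch $j$ to travel without waiting and to reach the root at time $\Delta+j$. Each agent then receives part of at most one batch per round. Steps 1–3 take $O(\Delta L+L^2+L\kappa/K^2)$ rounds.

*Iteration.* We may assume that $\|g\|=1$, so that $\kappa^{-1/2}\le|\eta^\star|_F\le1$. The operator $P_{\mathcal T}^{-1}F_{\mathcal T}$ is self-adjoint in the $F$ inner product, and its eigenvalues $h$ lie in $[1/(43K),1]$. On each eigenspace, the error $\delta_k=\eta_k-\eta^\star$ satisfies

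$$
\delta_{k+1}=\big(1+\vartheta^2-(1+\vartheta)^2h\big)\delta_k-\vartheta^2\delta_{k-1}+\zeta_k,
$$

where $\zeta_k$ is the rounding error. The first coefficient equals $2\vartheta\cos\phi$ for a real $\phi$. The fundamental solution $\vartheta^k\sin((k+1)\phi)/\sin\phi$ has modulus at most $(k+1)\vartheta^k$. Since $(1-\vartheta)^{-2}\le43K$,

$$
|\delta_k|_F\le(2k+1)\vartheta^k|\eta^\star|_F+43K\max_{j<k}|\zeta_j|_F.
$$

Because $I\preceq F\preceq P$, the quantity $|\zeta_j|_F$ is at most four times the Euclidean error in $F\eta_j$. Computing these products to accuracy $\varepsilon/(344K\sqrt\kappa)$ makes the second term at most $\frac\varepsilon2|\eta^\star|_F$. By induction the iterates have norm $O(k+1)$, so $O(L)$ bits per number suffice.

The first term is at most $\frac\varepsilon2|\eta^\star|_F$ after $O(\sqrt KL)$ steps, each of which takes $O(\Delta)$ rounds. Substituting the value of $K$ completes the proof. ∎

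## B Proofs in Section 4

The instances for Theorems 3 and 4 are specified by pairs $(\Pi_i,Q_i)$ of orthogonal projectors and by parameters $r,b\ge1$. We put $A_i=I+rb\,\Pi_i$ and $B_i=I+bQ_i$. Assumption 1 holds if $4rb^2\le\kappa$, and

$$
\frac N{rb^2}F=\sum_i\Pi_i\otimes Q_i+\frac1b\sum_i\Pi_i\otimes I+\frac1{rb}\sum_iI\otimes Q_i+\frac N{rb^2}I. \tag{9}
$$

### B.1 Proof of Theorem 3

Let $\mathcal Z$ be a maximal $1/2$-separated subset of the unit ball of $(\mathbb R^{m\times m},\|\cdot\|_2)$. A comparison of volumes gives $|\mathcal Z|\ge2^{m^2}$. Let $Q(Z)$ be the projector with kernel $\{(y,Zy):y\in\mathbb R^m\}$.

For $Z_1,\dots,Z_r\in\mathcal Z$, use the $2r$ pairs $(e_je_j^\top,Q(Z_j))$ and $(0,I-Q(Z_j))$, with $b=64K$. Then $4rb^2\le\kappa$. For $j\le r$, the $j$th diagonal block of (9) is $Q(Z_j)+\mu I$, where

$$
\mu=2/b+2/b^2\le1/(16K).
$$

Suppose that two instances $F,F'$ have $Z_j\ne Z_j'$. Choose a unit $y$ with $\|(Z_j-Z_j')y\|\ge1/2$, and put $v=(y,Z_jy)$. The matrix $[-Z_j',\,I]$ has norm at most $\sqrt2$ and the same kernel as $Q(Z_j')$. Hence

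$$
\|Q(Z_j')v\|^2\ge1/8\ge\|v\|^2/16,\qquad Q(Z_j)v=0.
$$

At $e_j\otimes v$, the quadratic form of $F'$ is thus at least $K+1$ times that of $F$. By symmetry, the reverse holds at another vector. Therefore $\operatorname{cond}(F,F')>K^2$. Since $\operatorname{cond}(F,F')\le\operatorname{cond}(F,P)\operatorname{cond}(F',P)$, no $P$ serves both instances. ∎

### B.2 Proof of Lemma 1

Write $\mathsf M_k$ for the messages of round $k$. Fixing the transcript imposes a separate condition on each input, so the $Y_t$ are independent given $\mathsf M_{\le k}$. We disclose additional information to an observer after each round. The protocol itself is unchanged.

**Step 1: disclosures.** For each $t$ we maintain a subspace $E_t$, initially zero, on which $U_t$ has been disclosed. Let $\pi_t$ be the law of $U_t$ given the messages so far and the disclosures about $U_t$. Call a unit vector $v\perp E_t$ *predictable* if the $\lfloor m/40\rfloor$ largest eigenvalues of $\mathbb E_{\pi_t}[U_tvv^\top U_t^\top]$ sum to more than $1/5$. Initially no vector is predictable.

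After each round, repeat the following while a predictable vector exists:

- Choose a predictable $v$, disclose $U_tv$, add $v$ to $E_t$ and update $\pi_t$.
- If now $\dim E_t>m/2$, disclose all of $U_t$ and set $E_t=\mathbb R^m$.

We choose $v$ by a fixed rule that depends only on $(\pi_t,E_t)$. Predictability is an open condition, so we may take the first predictable vector among the normalized projections onto $E_t^\perp$ of a fixed dense sequence.

Let $\Lambda_t^k$ be the projector onto $E_t$ after round $k$ and its disclosures. Let $\mathcal F_k$ be everything the observer knows at that time. We need two facts.

1. Given $\mathcal F_k$, the inputs are independent and $U_t$ has law $\pi_t$. Indeed, given the messages, the disclosures about $U_t$ are functions of $U_t$.
2. The projector $\Lambda_t^k$ is a function of $(Y_t,\mathsf M_{<k})$. Indeed, given $\mathsf M_{<k}$, the other players' messages in round $k$ are independent of $Y_t$, so they do not affect $\pi_t$.

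**Step 2: the number of disclosures.** Let $\nu_t$ be Haar measure conditioned on the disclosed values of $U_t$ on $E_t$. We track $\mathrm D(\pi_t\|\nu_t)$, which is nonnegative and initially zero.

Let $W$ denote the disclosures about $U_t$ made before round $k$. The messages of round $k$ increase the expectation of $\mathrm D(\pi_t\|\nu_t)$ by

$$
\mathrm I(U_t;\mathsf M_k\mid\mathsf M_{<k},W)\le\mathrm I(U_t;\mathsf M_k\mid\mathsf M_{<k}).
$$

The inequality holds because $W$ is a function of $(U_t,\mathsf M_{<k})$. The total increase is thus at most $\mathrm I(U_t;\mathsf M)$.

By the chain rule, disclosing $U_tv$ decreases the expectation by the relative entropy between the laws of $U_tv$ under $\pi_t$ and under $\nu_t$. Under $\nu_t$, this vector is uniform on the unit sphere of a subspace of dimension $m'\ge m/2$. Since $v$ is predictable, there is a projector $G$ of rank at most $m/40$ with $\mathbb E_{\pi_t}\|GU_tv\|^2>1/5$.

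Let $\chi$ be a standard Gaussian vector in that $m'$-dimensional subspace. Jensen's inequality, applied to $\|\chi\|^2$, gives

$$
\mathbb E_{\nu_t}e^{m'\|GU_tv\|^2/4}\le\mathbb Ee^{\|G\chi\|^2/4}\le2^{m/80}.
$$

The variational inequality $\mathrm D(\pi\|\nu)\ge\mathbb E_\pi f-\log\mathbb E_\nu e^f$ now shows that the decrease is at least $m/40-(m/80)\log2\ge m/80$.

A full disclosure sets the relative entropy to zero and at most doubles $\dim E_t$. Therefore

$$
\mathbb E\operatorname{tr}\Lambda_t^R\le\frac{160}m\,\mathrm I(U_t;\mathsf M). \tag{10}
$$

**Step 3: second moments at a fixed time.** Condition on $\mathcal F_k$, where $k\ge0$. For a fixed vector $z$, write $z'=\Lambda_t^kz$ and $z''=z-z'$. The vector $U_tz'$ is known and is orthogonal to $U_tz''$.

No vector is predictable, so the top $\lfloor m/40\rfloor\ge1$ eigenvalues of the second moment of $U_tz''$ sum to at most $\|z''\|^2/5$. Each remaining eigenvalue is at most $40\|z''\|^2/m$. In particular,

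$$
\|\mathbb EU_tz\|^2\le\|z'\|^2+\tfrac15\|z''\|^2. \tag{11}
$$

The second moment of $U_tz$ equals $(\mathbb EU_tz)(\mathbb EU_tz)^\top+\operatorname{Cov}(U_tz'')$. Hence there is a matrix $\sigma\succeq0$ such that

$$
\mathbb E[U_tzz^\top U_t^\top]\preceq\frac{40}m\|z''\|^2I+\sigma,\qquad \operatorname{tr}\sigma\le\|z'\|^2+\tfrac25\|z''\|^2\le\|z\|^2-\tfrac12\|z''\|^2. \tag{12}
$$

Put $\rho_t^k=\mathbb E[x_tx_t^\top\mid\mathcal F_k]$. By Fact 1, $\rho_t^k=\mathbb E_{\pi_t}[U_t\rho_{t-1}^kU_t^\top]$. This map preserves the semidefinite order and fixes $I$.

Start from $\sigma_0^k=x_0x_0^\top$, and apply (12) inductively to the spectral decomposition of $\sigma_{t-1}^k$. With $\epsilon_t^k:=\operatorname{tr}(\sigma_{t-1}^k(I-\Lambda_t^k))$, we obtain matrices $\sigma_t^k\succeq0$ satisfying

$$
\rho_t^k\preceq\frac{40}m\Big(\sum_{s\le t}\epsilon_s^k\Big)I+\sigma_t^k,\qquad \operatorname{tr}\sigma_t^k\le\operatorname{tr}\sigma_{t-1}^k-\tfrac12\epsilon_t^k.
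$$

It follows that

$$
\sum_t\epsilon_t^k\le2,\qquad \rho_t^k\preceq\frac{80}mI+\sigma_t^k. \tag{13}
$$

**Step 4: summation over rounds.** The increment $\Lambda_t^k-\Lambda_t^{k-1}$ is a projector bounded by $I-\Lambda_t^{k-1}$. By Facts 1 and 2, it is independent of $x_{t-1}$ given $\mathcal F_{k-1}$. Thus (13) yields

$$
\mathbb E\|(\Lambda_t^k-\Lambda_t^{k-1})x_{t-1}\|^2\le\frac{80}m\,\mathbb E\operatorname{tr}(\Lambda_t^k-\Lambda_t^{k-1})+\mathbb E\epsilon_t^{k-1}.
$$

For fixed $t$, the increments are mutually orthogonal. Summing over $k$ and $t$, and using (10) and (13), we get

$$
\sum_t\mathbb E\|\Lambda_t^Rx_{t-1}\|^2\le2R+\frac{12800}{m^2}\sum_t\mathrm I(U_t;\mathsf M). \tag{14}
$$

Finally, put $\bar x_t=\mathbb E[x_t\mid\mathcal F_R]$. By Fact 1, $\bar x_t=\mathbb E[U_t\mid\mathcal F_R]\,\bar x_{t-1}$. By (11),

$$
\|\bar x_t\|^2\le\|\bar x_{t-1}\|^2-\tfrac12\|(I-\Lambda_t^R)\bar x_{t-1}\|^2.
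$$

The norms $\|\bar x_t\|$ are therefore nonincreasing, and $\sum_t\|(I-\Lambda_t^R)\bar x_{t-1}\|^2\le2$. Hence

$$
\sum_{t\le\tau}\|\Lambda_t^R\bar x_{t-1}\|^2\ge\tau\|\bar x_\tau\|^2-2.
$$

By Jensen's inequality, the expectation of the left side is at most the left side of (14). Jensen's inequality also gives $\mathbb E\|\bar x_\tau\|^2\ge\mathbb E\|\mathbb E[x_\tau\mid\mathsf M]\|^2$. This proves the lemma. ∎

### B.3 Proof of Theorem 4

**The instance.** Let $\ell\ge80$, $J\ge1$ and $m\ge40$ be integers. Put $d=r=J\ell$, $n=2m$ and $N=2r+4$. Let $U_{h,t}$, for $h\le J$ and $t\le\ell$, be independent Haar matrices in $O(m)$.

Index the columns of $\eta\in\mathbb R^{n\times d}$ by $(h,t)$, and split each column into two halves $y_{h,t},z_{h,t}\in\mathbb R^m$. For odd $t$ the upper half is $y_{h,t}$, and for even $t$ it is $z_{h,t}$. Thus $z_{h,t}$ and $y_{h,t+1}$ occupy the same rows.

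Let $Q_{h,t}$ be the projector on $\mathbb R^n$ with quadratic form $\frac12\|z_{h,t}-U_{h,t}y_{h,t}\|^2$. Let $Q_\downarrow$ be the projector onto the lower half. Define the projector

$$
\Pi_{\rm odd}=\frac12\sum_h\ \sum_{t<\ell,\ t\text{ odd}}(e_{h,t}-e_{h,t+1})(e_{h,t}-e_{h,t+1})^\top,
$$

and define $\Pi_{\rm even}$ in the same way with $t$ even.

For $1\le t\le\ell$, *group $t$* consists of the $2J$ agents with pairs $(e_{h,t}e_{h,t}^\top,Q_{h,t})$ and $(0,I-Q_{h,t})$. *Group $0$* contains agent 1 and consists of four agents with the deterministic pairs

$$
(\Pi_{\rm odd},Q_\downarrow),\qquad(\Pi_{\rm even},I-Q_\downarrow),\qquad(I-\Pi_{\rm odd},0),\qquad(I-\Pi_{\rm even},0).
$$

Then $\sum_i\Pi_i=3I$ and $\sum_iQ_i=(r+1)I$. So (9) equals $H+\mu I$, where $0<\mu\le11/b$ and

$$
\eta^\top H\eta=\frac12\sum_{h,t}\|z_{h,t}-U_{h,t}y_{h,t}\|^2+\frac12\sum_{h,\,t<\ell}\|y_{h,t+1}-z_{h,t}\|^2.
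$$

Take $b=176\ell^2$. Then $\mu\le1/(16\ell^2)$, and Assumption 1 holds provided that

$$
2^{17}J\ell^5\le\kappa. \tag{15}
$$

**The solution.** Fix a unit vector $x_0$, and put $x_{h,0}=x_0$ and $x_{h,t}=U_{h,t}x_{h,t-1}$. Let $g_0$ have $x_0$ in every position $y_{h,1}$ and zeros elsewhere. Choose $g$ proportional to $g_0$, so that $\eta^\star=(H+\mu I)^{-1}g_0$. Direct substitution gives

$$
y^\star_{h,t}=w_{2t-1}x_{h,t-1},\qquad z^\star_{h,t}=w_{2t}x_{h,t},\qquad w=(\tfrac12\mathcal L+\mu I)^{-1}e_1,
$$

where $\mathcal L$ is the Laplacian of the path on $2\ell$ vertices.

The vector $w$ is nonnegative by the maximum principle. Summing all of its equations gives $\mu\sum_sw_s=1$. Summing those with index greater than $s$ gives

$$
w_s-w_{s+1}=2\mu\sum_{s'>s}w_{s'}\in[0,2].
$$

The entries of $w$ thus differ by at most $4\ell$, while their mean is $\bar w=1/(2\ell\mu)\ge8\ell$. Hence $\bar w/2\le w_s\le3\bar w/2$ for all $s$.

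**Reduction to Lemma 1.** By averaging, we can fix the randomness of the protocol so that it succeeds with probability at least $0.9$ over the $U_{h,t}$. On success, the output $\eta$ satisfies

$$
\mu\|\eta-\eta^\star\|^2\le0.01\,|\eta^\star|^2_{H+\mu I}=0.01Jw_1,
$$

and therefore $\|\eta-\eta^\star\|^2\le0.03J\ell\bar w^2$.

Let $\hat x_{h,t}$ be the projection of $z_{h,t}/w_{2t}$ onto the unit ball, where $z_{h,t}$ is taken from the output. The sum $\sum_{h,t}\|\hat x_{h,t}-x_{h,t}\|^2$ is at most $0.12J\ell$ on success and at most $4J\ell$ always. Its expectation is at most $0.52J\ell$.

Regard each group $t\ge1$ as player $t$, and let $\mathsf M$ consist of all messages leaving these groups. Group $0$ has deterministic data, so its messages are functions of earlier entries of $\mathsf M$, and its output is a function of $\mathsf M$. This is a protocol of the form in Lemma 1. The conditional mean minimizes the squared error, so

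$$
\sum_{h,t}\mathbb E\|\mathbb E[x_{h,t}\mid\mathsf M]\|^2\ge0.48J\ell.
$$

Let $\Gamma_h$ be the right side of Lemma 1 for the chain $(U_{h,t})_t$. This chain contributes at most $\sum_t\min\{1,\Gamma_h/t\}\le\ell/4+4\Gamma_h$ to the last sum. Thus the average of the $\Gamma_h$ is at least $\ell/20$. By independence, $\sum_{h,t}\mathrm I(U_{h,t};\mathsf M)\le\mathrm H(\mathsf M)$. We conclude that

$$
\frac\ell{20}\le2R+2+\frac{12800\,\mathrm H(\mathsf M)}{Jm^2}. \tag{16}
$$

To bound $\mathrm H(\mathsf M)$, note that an agent with budget $X$ in (3) can receive at most $2^X\binom{X+\deg(i)}{\deg(i)}\le2^{3X}$ different tuples of strings in one round.

**(a)** Place agent 1 at the center of a star. Take $J=\omega$, $\ell=\lfloor(2^{-17}\kappa/\omega)^{1/5}\rfloor$ and $n=Nd$. Then (15) holds. All of $\mathsf M$ is received by the center, whose budget is at most $2\omega n^2$. Hence $\mathrm H(\mathsf M)\le24Jm^2R$, and (16) gives $R\ge c\ell$.

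**(b)** Arrange each group as a balanced binary tree, and join the $\ell+1$ roots by another balanced binary tree. Take $\ell=\lfloor(2^{-17}\kappa/\omega)^{1/6}\rfloor$, $J=\omega\ell$ and $n=2d$. Again (15) holds. All of $\mathsf M$ is received by the roots, each of which has budget at most $7\omega n^2$. Hence $\mathrm H(\mathsf M)\le168Jm^2R$, and (16) gives $R\ge c\ell$.

In both cases, $\kappa\ge C\omega$ ensures that $\ell\ge80$ and $m\ge40$. Also $d\le\kappa$ and $N\le3d$, so $N,n,d\le3\kappa^2$. ∎

### B.4 Proof of Proposition 2

For the upper bound, rescale the factors so that $a_i,b_i\le\sqrt\kappa$, and let $K=\kappa^{2/3}$. Each agent sends both of its factors with probability $p=\min\{1,\gamma\kappa/(KN)\}$. Put $Z_i=A_i\otimes B_i/(Np)$ if it sends them, and $Z_i=0$ otherwise.

Either $p=1$ and $Z_i$ is deterministic, or $Z_i\preceq KI/\gamma$. Lemma 2 with $E=KI$ shows that $P=2(\sum_iZ_i+KI)$ satisfies $F\preceq P\preceq3KF$, with room for rounding. At most $\gamma\kappa/K$ pairs are sent in expectation. The routing and the iteration of A.3 then give $O(\Delta\kappa^{1/3}L)$ rounds.

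For the lower bound, use the star and the projectors of B.3, with $J=\omega$ and $\ell=\lfloor(\kappa/(48\omega))^{1/3}\rfloor$. Set $A_i=\Pi_i$ and $B_i=\kappa Q_i$. Then $F$ is proportional to $H+\mu I$, where

$$
\mu=N/\kappa\le3\omega\ell/\kappa\le1/(16\ell^2).
$$

The rest of B.3 applies without change and gives $R\ge c\ell$. ∎
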